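# A short complexity proof for a large-update primal-dual interior-point method for self-scaled optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi and Lee bounded the number of iterations of a large-update primal-dual interior-point method for linear optimization over a symmetric cone of rank $r$. We give a short proof of their bound, with the same step size and constants, for all kernel parameters $p,q\ge1$, thresholds $\tau\ge1$, update parameters $0<\theta<1$ and accuracies $0<\epsilon<r$. As in their theorem, the method starts from a strictly feasible point of proximity at most $\tau$. We write the squared eigenvalues of the new scaled iterate as averages of explicit numbers and apply Jensen's inequality. No log-majorization theorem, Peirce decomposition or derivative of a spectral function is needed.

**MSC:** 90C51; 90C25; 17C20

**Keywords:** Euclidean Jordan algebra; symmetric cone; large-update method; kernel function; doubly stochastic matrix; iteration bound

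## 1 Introduction and preliminaries

A primal-dual interior-point method (IPM) follows the central path by alternately reducing a barrier parameter $\mu$ and recentering. In a *large-update* method, $\mu$ is reduced by a factor that does not depend on the size of the problem. The main task in analyzing such a method is to show that each recentering step lowers a proximity function by a definite amount.

Peng *et al.* [1] improved the bounds for large-update methods by using self-regular proximity functions, and Bai *et al.* [2] developed a general scheme for linear optimization based on eligible kernel functions. Linear optimization over a symmetric cone, called here the self-scaled optimization problem (SOP), was studied by Nesterov and Todd [3], and through Jordan algebras by Faybusovich [4] and by Schmieta and Alizadeh [5]. Vieira [6] carried the kernel-function analysis over to the SOP. Choi and Lee [7] then treated the kernel

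$$\psi(t)=\frac{t^2-1}{2}+\frac{\exp\big(p(t^{-q}-1)\big)-1}{pq},\qquad t>0,\quad p,q\ge1. \tag{1}$$

Their main result [7, Theorem 3.4] is an explicit iteration bound, of order $\sqrt r\log r\log\frac r\epsilon$ for suitable parameters.

The analyses in [6, 7] estimate one step in three stages. Similarity lemmas first identify the spectrum of the rescaled iterate. A log-majorization theorem and exponential convexity then separate the primal step from the dual step. Finally, the second derivative of a spectral function is bounded along each step. In [7] this last stage uses a formula of Sun and Sun [8] and the Peirce decomposition, and it is followed by a worst-case study of the step size.

In this paper, we prove the theorem of Choi and Lee without these stages. We keep the primal and dual steps together, as $w+h$ and $w-h$. Their Jordan product is $w^2-h^2$, where the eigenvalues of $w$ and the trace of $h^2$ are known exactly. An elementary lemma (Lemma 2.2) expresses the new eigenvalues through this product, and the rest is calculus in one variable.

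The closest earlier result to Lemma 2.2 is the majorization $Q_{x^{1/2}}s\prec x\circ s$, which Gowda [9, Theorem 4.2] proved in all Euclidean Jordan algebras by means of a doubly stochastic map. Norm inequalities of this kind were used for IPMs in [5, Lemma 30]. Our lemma is a variant of that majorization, proved directly for two different scalings so that no similarity lemma is required. The scalar estimates outside Proposition 3.1 are adapted from [1, 2, 7] and are all proved here. Our contribution is the proof of the one-step estimate, Proposition 3.1.

Section 2 describes the search direction and proves the lemma on eigenvalues. Section 3 states the algorithm and derives its iteration bound.

Let $V$ be a Euclidean Jordan algebra of rank $r$, with product $\circ$ and identity $e$. Write $L(x)z=x\circ z$ and $Q_x=2L(x)^2-L(x^2)$. Let $\overline\Omega$ be the cone of squares and $\Omega$ its interior. We use the following basic facts [10, Chapters II and III].

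**(J1)** Every $x\in V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$ in a Jordan frame, so that $c_i^2=c_i$, $c_i\circ c_j=0$ for $i\ne j$, $\sum_ic_i=e$ and $\operatorname{tr}c_i=1$. Here $\operatorname{tr}x=\sum_i\lambda_i(x)$. The form $\langle x,z\rangle=\operatorname{tr}(x\circ z)$ is an inner product, and $\langle x\circ z,u\rangle=\langle z,x\circ u\rangle$.

**(J2)** An element lies in $\overline\Omega$ (in $\Omega$) exactly when its eigenvalues are nonnegative (positive). Moreover, $\langle x,z\rangle\ge0$ for $x,z\in\overline\Omega$.

**(J3)** For $a\in\Omega$, the map $Q_a$ is self-adjoint, has inverse $Q_{a^{-1}}$ and maps $\Omega$ onto $\Omega$. Also, $(Q_ax)^{-1}=Q_a^{-1}x^{-1}$ for $x\in\Omega$.

For a real function $f$, we put $f(x)=\sum_if(\lambda_i(x))c_i$. Since $x-\lambda_{\min}(x)e\in\overline\Omega$, every member $c$ of any Jordan frame satisfies

$$\|c\|=1,\qquad\langle x,c\rangle\ge\lambda_{\min}(x). \tag{2}$$

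Given a surjective linear map $A:V\to\mathbb R^m$, $b\in\mathbb R^m$ and $c_0\in V$, the SOP and its dual are

$$\text{(P)}\ \ \min\{\langle c_0,x\rangle: Ax=b,\ x\in\overline\Omega\},\qquad
\text{(D)}\ \ \max\{b^Ty: A^Ty+s=c_0,\ s\in\overline\Omega\}.$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in\Omega$.

## 2 Proximity function and search direction

For $x,s\in\Omega$, the Nesterov-Todd scaling is the unique map $P=Q_a$, $a\in\Omega$, with $Px=P^{-1}s$ (see [3, 11]). For $\mu>0$, the *scaled point* and the proximity function are

$$v=\frac{Px}{\sqrt\mu}=\frac{P^{-1}s}{\sqrt\mu},\qquad\Psi(v)=\sum_{i=1}^r\psi\big(\lambda_i(v)\big).$$

The search direction of [7] is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad dx+ds=-\psi'(v), \tag{3}$$

where $dx=P\Delta x/\sqrt\mu$ and $ds=P^{-1}\Delta s/\sqrt\mu$. The first two equations place $dx$ in $\ker(AP^{-1})$ and $ds$ in its orthogonal complement. Hence (3) has a unique solution, and

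$$\sigma:=\|\psi'(v)\|=\|dx+ds\|=\|dx-ds\|. \tag{4}$$

The function $\beta(t)=t^{-q-1}\exp(p(t^{-q}-1))$ decreases from $\infty$ to $0$, and $\beta(1)=1$. Differentiating (1) gives

$$\psi'(t)=t-\beta(t),\qquad\psi''(t)=1+\big((q+1)t^q+pq\big)t^{-q-1}\beta(t). \tag{5}$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and greater than $1$. In particular, $\psi\ge0$. We also have

$$|\psi'(t)|\le t+\beta(t)\le t\psi''(t). \tag{6}$$

**Lemma 2.1** *For every $v\in\Omega$, $\sigma^2\ge2\Psi(v)$.*

*Proof* Since $\psi''\ge1$,
$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$
Now sum over the eigenvalues of $v$. □

The next lemma computes the eigenvalues of a new scaled point while staying in the old scaling.

**Lemma 2.2** *Let $x_+,s_+\in\Omega$ have the scaled point $v_+$, with eigenvalues $\nu_1,\dots,\nu_r$. Let $P=Q_a$ for any $a\in\Omega$, and put $\tilde x=Px_+/\sqrt\mu$ and $\tilde s=P^{-1}s_+/\sqrt\mu$. Then there are $z_1,\dots,z_r\in\overline\Omega$ such that*

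$$\sum_{i=1}^rz_i=e,\qquad\operatorname{tr}z_i=1,\qquad\nu_i^2=\langle z_i,\tilde x\circ\tilde s\rangle.$$

*Proof* We first check the classical Lyapunov property that $\tilde x\circ z\in\overline\Omega$ implies $z\in\overline\Omega$. If $z=\sum_j\zeta_jc_j$ is a spectral decomposition, then
$$0\le\langle\tilde x\circ z,c_j\rangle=\langle\tilde x,z\circ c_j\rangle=\zeta_j\langle\tilde x,c_j\rangle.$$
As $\tilde x\in\Omega$, (2) gives $\zeta_j\ge0$. Applying this to $\pm z$ shows that $L(\tilde x)$ is injective, hence invertible.

Let $P_+$ be the Nesterov-Todd scaling of $(x_+,s_+)$, and let $G=PP_+^{-1}$. By (J3), $G$ preserves $\overline\Omega$, its adjoint is $G^T=P_+^{-1}P$, and
$$\tilde x=Gv_+,\qquad G^T\tilde s=v_+,\qquad G^T\tilde x^{-1}=v_+^{-1}.$$
Take a spectral decomposition $v_+=\sum_i\nu_if_i$, and define $z_i$ by
$$\tilde x\circ z_i=\nu_iGf_i.$$
Then $z_i\in\overline\Omega$. Summing over $i$ gives $\tilde x\circ\sum_iz_i=\tilde x$, so $\sum_iz_i=e$. Finally, for every $u\in V$,
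$$\langle z_i,\tilde x\circ u\rangle=\nu_i\langle f_i,G^Tu\rangle.$$
The choice $u=\tilde x^{-1}$ gives $\operatorname{tr}z_i=1$, and $u=\tilde s$ gives $\langle z_i,\tilde x\circ\tilde s\rangle=\nu_i^2$. □

## 3 The algorithm and its complexity

The algorithm and its default step size are those of [7]. For $\sigma\ge1$, put

$$H(\sigma)=1+3\sigma(1+pq+q)\Big(1+\frac1p\log3\sigma\Big)^{\frac{q+1}q},\qquad\bar\alpha=\frac1{3H(\sigma)}. \tag{7}$$

Throughout, $v$ is the scaled point of the current $(x,s)$ and $\mu$.

> **Large-update algorithm for the SOP**
>
> **Input:** $\tau\ge1$, $0<\theta<1$, $\epsilon>0$, $\mu=1$, and a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$.
>
> **While** $r\mu\ge\epsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. **While** $\Psi(v)\ge\tau$, perform an *inner iteration*: solve (3), and replace $(x,y,s)$ by $(x,y,s)+\bar\alpha(\Delta x,\Delta y,\Delta s)$.

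By Lemma 2.1, $\sigma\ge\sqrt2$ in every inner iteration, so $\bar\alpha$ is defined. The complexity is measured by the total number of inner iterations.

### 3.1 The proximity function after a $\mu$-update

An update of $\mu$ leaves $P$ unchanged and divides $v$ by $\sqrt{1-\theta}$.

**Lemma 3.1** *If $\Psi(v)\le\tau$, then $\Psi\big(v/\sqrt{1-\theta}\big)\le2(\tau+r)/(1-\theta)$.*

*Proof* Let $k=\frac12+\frac1{pq}\le2$. Then $\psi(t)+k$ is the sum of $t^2/2$ and a positive decreasing function. Hence
$$\psi\big(t/\sqrt{1-\theta}\big)+k\le\frac{\psi(t)+k}{1-\theta}.$$
Summing over the eigenvalues gives the bound $(\tau+2r)/(1-\theta)$, which suffices. □

### 3.2 The default step size

The number $H(\sigma)$ bounds $\psi''$ on a half-line that contains the spectrum of $v$ with room to spare.

**Lemma 3.2** *Let $\sigma\ge1$ and $H=H(\sigma)$. There is $t_0>0$ such that*

$$\psi''\le H\ \text{ on }[t_0,\infty),\qquad\lambda_{\min}(v)\ge t_0+\frac\sigma H.$$

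*Proof* Define $t_0\in(0,1)$ by $\beta(t_0)=3\sigma$. Then $\exp(p(t_0^{-q}-1))\le3\sigma$, that is, $t_0^{-q}\le1+\frac1p\log3\sigma$. So (5) gives $\psi''(t_0)\le H$, and the first claim follows because $\psi''$ decreases.

For $\lambda=\lambda_{\min}(v)$ we have $\psi'(\lambda)\ge-\sigma$, whence
$$\psi'(\lambda)-\psi'(t_0)\ge-\sigma+3\sigma-1\ge\sigma.$$
Since $\psi'$ increases, $\lambda>t_0$. The mean value theorem now gives $H(\lambda-t_0)\ge\sigma$. □

### 3.3 Decrease in one inner iteration

**Proposition 3.1** *Let $\sigma\ge1$ and $0<\alpha\le1/H(\sigma)$. Then $x_+=x+\alpha\Delta x$ and $s_+=s+\alpha\Delta s$ lie in $\Omega$, and their scaled point $v_+$ satisfies*

$$\Psi(v_+)\le\Psi(v)-\frac{\alpha\sigma^2}4.$$

*Proof* Take $t_0$ and $H$ from Lemma 3.2, and put
$$\delta=\frac{\alpha\sigma}2,\qquad w=v-\frac\alpha2\psi'(v),\qquad h=\frac\alpha2(dx-ds).$$
By (3) and (4),
$$\frac{Px_+}{\sqrt\mu}=w+h,\qquad\frac{P^{-1}s_+}{\sqrt\mu}=w-h,\qquad\|w-v\|=\|h\|=\delta.$$
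If $v=\sum_jv_jc_j$ is a spectral decomposition, then $w=\sum_jw_jc_j$ with $w_j=v_j-\frac\alpha2\psi'(v_j)$. Lemma 3.2 gives $v_j\ge t_0+2\delta$, so $w_j\ge t_0+\delta$. By (2), $\langle w\pm h,c\rangle\ge t_0$ for every member $c$ of any Jordan frame. Using the frames of $w+h$ and $w-h$, we get $w\pm h\in\Omega$, and hence $x_+,s_+\in\Omega$.

Take $z_1,\dots,z_r$ from Lemma 2.2, and set
$$D_{ij}=\langle z_i,c_j\rangle\ge0,\qquad\eta_i=\langle z_i,h^2\rangle\ge0.$$
The rows of $D$ sum to $\operatorname{tr}z_i=1$, its columns sum to $\operatorname{tr}c_j=1$, and $\sum_i\eta_i=\|h\|^2=\delta^2$. Since $(w+h)\circ(w-h)=w^2-h^2$, the eigenvalues $\nu_i$ of $v_+$ satisfy

$$\nu_i^2=\sum_jD_{ij}\,(w_j^2-\eta_i),\qquad\text{where}\quad w_j^2-\eta_i\ge(t_0+\delta)^2-\delta^2\ge t_0^2. \tag{8}$$

Let $g(\xi)=\psi(\sqrt\xi)$. Then
$$g'(t^2)=\frac{\psi'(t)}{2t},\qquad g''(t^2)=\frac{t\psi''(t)-\psi'(t)}{4t^3}.$$
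By (6), $g$ is convex and $|g'|\le H/2$ on $[t_0^2,\infty)$. Jensen's inequality applied to (8) therefore gives
$$\psi(\nu_i)=g(\nu_i^2)\le\sum_jD_{ij}\,g(w_j^2-\eta_i)\le\sum_jD_{ij}\,\psi(w_j)+\frac H2\eta_i.$$
We sum over $i$, and then apply Taylor's formula to each $\psi(w_j)$ at $v_j$, noting that $v_j,w_j\ge t_0$:
$$\Psi(v_+)\le\sum_j\psi(w_j)+\frac H2\delta^2\le\Psi(v)-\frac\alpha2\sigma^2+H\delta^2.$$
Finally, $H\delta^2=H\alpha^2\sigma^2/4\le\alpha\sigma^2/4$. □

### 3.4 The iteration bound

We can now prove Theorem 3.4 of [7]. Two conventions implicit there are made explicit. First, $\Psi_0$ must bound the proximity after every $\mu$-update; if all these values are below $1$, there are no inner iterations. Second, $\epsilon<r$, so that the last factor in the bound is positive.

**Theorem 3.1** *Let $p,q\ge1$, $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<r$, and start the algorithm at a strictly feasible point with $\mu=1$ and $\Psi(v)\le\tau$. Then all iterates are strictly feasible. Let $\Psi_0\ge1$ be any upper bound for the values of $\Psi(v)$ immediately after the $\mu$-updates; one may always take $\Psi_0=2(\tau+r)/(1-\theta)$. The total number of inner iterations is at most*

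$$\left\lceil2\left(6+18\sqrt2\,(1+pq+q)\Big(1+\frac1p\log\big(3\sqrt{2\Psi_0}\big)\Big)^{\frac{q+1}q}\right)\Psi_0^{1/2}\right\rceil\left\lceil\frac1\theta\log\frac r\epsilon\right\rceil.$$

*Proof* By (3) and Proposition 3.1, each inner iteration preserves strict feasibility and decreases $\Psi$. Each outer iteration begins with $\Psi(v)\le\tau$, so Lemma 3.1 justifies the stated choice of $\Psi_0$.

Write the first factor of the bound as $\lceil2C\Psi_0^{1/2}\rceil$. Consider an inner iteration that changes the proximity from $\Psi\in[1,\Psi_0]$ to $\Psi_+$. Proposition 3.1 with $\alpha=\bar\alpha$ gives
$$\Psi-\Psi_+\ge\frac{\sigma^2}{12H(\sigma)}.$$
The function $H(\sigma)/\sigma^2$ decreases on $[1,\infty)$. Indeed, $\sigma^{-2}$ decreases, and the logarithmic derivative of $\sigma^{-1}(1+\frac1p\log3\sigma)^{(q+1)/q}$ is
$$\frac1\sigma\left(\frac{1+1/q}{p+\log3\sigma}-1\right)<0.$$
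Using Lemma 2.1, and then (7) with $1\le\Psi\le\Psi_0$, we obtain
$$\frac{12H(\sigma)}{\sigma^2}\le\frac{6H(\sqrt{2\Psi})}\Psi\le\frac C{\sqrt\Psi}.$$
Consequently,
$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}\ge\frac1{2C}.$$
Since the proximity is nonnegative, an outer iteration contains at most $2C\Psi_0^{1/2}$ inner iterations.

For $N=\lceil\frac1\theta\log\frac r\epsilon\rceil\ge1$, we have $r(1-\theta)^N<r\exp(-N\theta)\le\epsilon$. So there are at most $N$ outer iterations, and the theorem follows. □

In particular, let $\theta$ be fixed, $\tau=\mathcal O(r)$, $q=1$ and $p=\log r$, with $r\ge3$ and $\epsilon\le1$. Then we may take $\Psi_0=\mathcal O(r)$, so $C=\mathcal O(\log r)$ and the number of iterations is

$$\mathcal O\Big(\sqrt r\,\log r\,\log\frac r\epsilon\Big).$$

Proposition 3.1 also permits the longer step $3\bar\alpha$. With that step, the same proof gives the bound with $C/3$ in place of $C$.
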